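\documentclass[10pt,journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}

\newcommand{\1}{\underline{1}}
\newcommand{\ro}{r_{overall}}

\begin{document}

\title{Work Stealing versus Sharing in a Mean Field Model with Phase-type Job Sizes: an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distributed system can balance its load by letting idle servers look for waiting jobs (work stealing) or by letting servers with waiting jobs look for idle ones (work sharing). Both searches cost probe messages, and one would like to know which of them yields the lower mean response time for a given number of probes per time unit.

Van Houdt answered this question for the fixed point of a mean field model with Poisson arrivals and phase-type job sizes. He gave an exact test and showed that sharing wins precisely below a critical load. His proof combines matrix analytic methods, two coupling arguments and a comparison theorem for Markov chains.

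In this paper we prove the same results, for every phase-type distribution, directly from the fixed point equations. All that is needed is a short maximum principle for a linear recurrence and a telescoping sum. We also obtain, in the same model, the tightness of his general work sharing bound and the bounds he conjectured for job sizes with a monotone hazard rate.
\end{abstract}

\section{Introduction}

Randomized work stealing and work sharing both move waiting jobs to idle servers, and differ in who takes the initiative \cite{eager,mitzenmacher}. With stealing, idle servers send probes to randomly chosen servers. With sharing, the probes come from the servers that have jobs waiting. To compare the two fairly, each is allowed the same mean number $\ro$ of probes per server and time unit.

For Poisson arrivals with rate $\lambda$ and exponential job sizes with mean $1$, Minnebo and Van Houdt \cite{minnebo} showed that in the mean field model sharing has the lower mean response time exactly when $\lambda$ is below
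\begin{align}\label{eq:exp}
\lambda_{exp} = \frac{\sqrt{(\ro+1)(\ro+5)}-(\ro+1)}{2}.
\end{align}
Van Houdt \cite{vanhoudt} extended the comparison to phase-type job sizes. His main theorem \cite[Theorem 3]{vanhoudt} says that sharing wins if and only if the fraction of servers with waiting jobs under stealing is below $1-\lambda$. From it he derived a critical probe rate and a critical load \cite[Corollary 1 and Theorem 4]{vanhoudt}.

The proof in \cite{vanhoudt}, which is the only one we know of, first identifies the fixed point with the steady state of a Quasi-Birth-Death (QBD) Markov chain. Each property of the fixed point then gets its own argument. A coupling shows that queues shrink when servers probe faster. A second coupling argument, which counts job transfers, shows that the overall probe rate of sharing grows. The limit of that rate is read off from the asymptotics of the matrices $R$ and $G$ of the QBD. Monotonicity in the load uses censoring, uniformization and a comparison theorem from \cite{busic}. Continuity in the probe rate is obtained separately, from the implicit function theorem and the nonsingularity of a sum of Kronecker products.

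Our contributions are listed below. They hold for any phase-type job size distribution with mean $1$, any $\lambda \in (0,1)$ and any $\ro>0$. Like the results just cited, they concern the fixed point of the mean field model, and we make no claim about the convergence of the finite systems.
\begin{enumerate}
\item We derive the uniqueness of the fixed point and its monotonicity in both parameters from one maximum principle, and its existence from a monotone iteration.
\item We prove the test and the two threshold results (Theorems \ref{th:test} and \ref{th:thresholds}) without Markov chains, couplings or matrix equations, and without quoting any result from the literature.
\item As a by-product, we prove that the general work sharing bound of \cite{vanhoudt} is tight, which was observed there numerically. We also prove that the critical load is at least (at most) $\lambda_{exp}$ if the job sizes have an increasing (decreasing) hazard rate.
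\end{enumerate}

The proof is short for the following reason. A job that joins a waiting room leaves it either when a service ends or by being transferred, so the rates of these two events have a fixed sum. The first rate is a nonnegative linear function of the tail probabilities. Once the tails are known to be monotone, the transfer rate is therefore monotone too. The same identity gives the limit of the transfer rate and the continuity that we need.

Several ingredients are borrowed. Tail probabilities are the usual variables in mean field models of work stealing \cite{mitzenmacher,minnebo}, and order preservation by the ODEs was used for hyperexponential job sizes in \cite{global}. Comparing tails phase by phase is the ordering used for block-monotone Markov chains \cite{lizhao,masuyama}. Maximum principles and supersolutions are classical tools for differential equations \cite{protter}. A form of the rate identity occurs in \cite[Section IV]{vanhoudt}, where it is used to express a boundary rate of the QBD. The final step of the proof of Theorem \ref{th:test} is also from \cite{vanhoudt}.

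Section \ref{sec:system} describes the system. In Section \ref{sec:mf} we reduce the fixed point equations to a linear recurrence, which we analyze in Section \ref{sec:max}. Section \ref{sec:versus} completes the proof of the main results. The bounds are in Section \ref{sec:bounds}, on which nothing else depends, and Section \ref{sec:concl} concludes.

\section{System description and strategies}\label{sec:system}

We use the setting of \cite{vanhoudt}. There are many identical FCFS servers with unbounded buffers, each fed by its own Poisson process with rate $\lambda \in (0,1)$. Probes go to a server chosen at random, and neither probes nor transfers take time. Both strategies have a parameter $r \geq 0$:
\begin{enumerate}
\item {\it Sharing:} A server holding at least two jobs probes at rate $r$, and hands over a waiting job if the probed server is idle.
\item {\it Stealing:} An idle server probes at rate $r$, and takes over a waiting job if the probed server has one.
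\end{enumerate}
The overall probe rate of a strategy is $r$ times the fraction of servers that are probing.

The job size $X$ is phase-type with representation $(\alpha,S)$ and mean $1$. Thus $\alpha$ is a stochastic row vector, the off-diagonal entries of $S$ are nonnegative, $\mu = -S\1 \geq 0$, the matrix $e^{St} \geq 0$ decays exponentially in $t$, and $P[X>t] = \alpha e^{St}\1$. Here $\1$ is a column of ones. Inequalities between vectors, including strict ones, are meant to hold in every entry. Put
\[ \beta = \int_0^\infty \alpha e^{St}\,dt = \alpha(-S)^{-1}. \]
Then $\beta \1 = \beta \mu = 1$, and for any row vector $y$
\begin{align}\label{eq:beta}
y(S+\mu\alpha) = 0 \quad \Longleftrightarrow \quad y = (y\mu)\beta,
\end{align}
as one sees by multiplying by $(-S)^{-1}$. We discard the phases that a job can never visit, so that $\beta > 0$.\footnote{Proposition \ref{prop:reduce} does not use $\beta>0$, and it shows that such phases carry no mass in a fixed point.}

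\section{Mean field model}\label{sec:mf}

Let $f_0$ be the fraction of idle servers. For $\ell \geq 1$, let $f_\ell$ be the row vector whose entry $j$ is the fraction of servers that hold $\ell$ jobs and are in service phase $j$. The model of \cite{vanhoudt}, which is the same for both strategies, reads
\begin{align}
\dot f_0 &= f_1\mu - \lambda f_0 - rf_0(1-f_0-f_1\1), \label{eq:ode0}\\
\dot f_1 &= \big(\lambda f_0 + rf_0(1-f_0-f_1\1)\big)\alpha - \lambda f_1 \nonumber\\
&\quad + rf_0f_2 + f_1S + f_2\mu\alpha, \label{eq:ode1}\\
\dot f_\ell &= \lambda(f_{\ell-1}-f_\ell) + rf_0(f_{\ell+1}-f_\ell) \nonumber\\
&\quad + f_\ell S + f_{\ell+1}\mu\alpha, \qquad \ell \geq 2. \label{eq:ode2}
\end{align}
A {\it fixed point} is a probability vector $\pi = (\pi_0,\pi_1,\ldots)$ at which all right-hand sides vanish. We write $\pi_{k+} = \sum_{\ell \geq k}\pi_\ell$ for $k \geq 1$.

For $\theta \geq 0$ and a sequence of row vectors $x = (x_k)_{k \geq 1}$, define for $k \geq 2$
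\begin{align*}
(Lx)_k &= \lambda(x_{k-1}-x_k) + \theta(x_{k+1}-x_k) \\
&\quad + x_kS + x_{k+1}\mu\alpha.
\end{align*}
By \eqref{eq:beta}, $L$ maps the constant sequence $\beta$ to zero. Further, $S\1 = -\mu$ gives $(Lx)_k\1 = J_{k-1}-J_k$, where $J_k = \lambda x_k\1 - x_{k+1}(\mu+\theta\1)$. If $Lx = 0$ and $x_k \to 0$, then $J_k$ is constant and tends to zero. Hence $J_1=0$, that is,
\begin{align}\label{eq:flux}
\lambda x_1\1 = x_2\mu + \theta x_2\1.
\end{align}

\begin{prop}\label{prop:reduce}
A probability vector $\pi$ is a fixed point if and only if $v_k = \pi_{k+}/\lambda$ solves
\begin{align}\label{eq:bvp}
Lv = 0, \qquad v_1 = \beta, \qquad \lim_{k\to\infty} v_k = 0,
\end{align}
with $\theta = (1-\lambda)r$.
\end{prop}
\begin{proof}
Write $u_k = \pi_{k+}$, so that $u_k \to 0$, and for now take $\theta = r\pi_0$. The fixed point equations for \eqref{eq:ode2} state that $L$ annihilates $(\pi_\ell)_{\ell \geq 1}$. By summing in one direction and taking differences in the other, this is equivalent to $Lu = 0$.

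Assume $Lu=0$. The right-hand side of \eqref{eq:ode0} is
\[ u_1\mu - \lambda\pi_0 - (u_2\mu + \theta u_2\1), \]
which equals $u_1\mu - \lambda$ by \eqref{eq:flux}. Adding $\alpha$ times this right-hand side, as well as $(Lu)_2=0$, to the right-hand side of \eqref{eq:ode1} gives $u_1(S+\mu\alpha)$. The two remaining fixed point equations thus amount to $u_1\mu = \lambda$ and $u_1(S+\mu\alpha) = 0$, which by \eqref{eq:beta} means $u_1 = \lambda\beta$.

Finally, $u_1=\lambda\beta$ forces $\pi_0 = 1-\lambda$, so in both directions of the equivalence $r\pi_0 = (1-\lambda)r$.
\end{proof}

From now on we use $\lambda$ and $\theta=(1-\lambda)r$ as the parameters of the model.

\section{A maximum principle}\label{sec:max}

\begin{lemma}\label{lem:max}
Suppose that $Lx \leq 0$, that $x_1 \geq 0$ and that $x_k$ converges to a nonnegative vector. Then $x \geq 0$. Moreover, if $x_{k,j} = 0$ for some $k \geq 2$, then
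\begin{align}\label{eq:spread}
x_{k-1,j} = \theta x_{k+1,j} = (Lx)_{k,j} = 0.
\end{align}
\end{lemma}
\begin{proof}
First suppose that $x \geq 0$ and $x_{k,j} = 0$. Then $(Lx)_{k,j}$ equals
\[ \lambda x_{k-1,j} + \theta x_{k+1,j} + \sum_{i \neq j} x_{k,i}S_{i,j} + (x_{k+1}\mu)\alpha_j. \]
These terms are nonnegative and their sum is at most zero, which gives \eqref{eq:spread}.

Now suppose that $x$ has a negative entry. As the limit of $x_k$ is nonnegative, the ratios $x_{k,j}/\beta_j$ attain a minimum $-c<0$. The sequence $y_k = x_k+c\beta$ is nonnegative, has a zero entry, and satisfies $Ly \leq 0$ and $y_1>0$. A zero entry $y_{k,j}$ with $k$ minimal contradicts \eqref{eq:spread} for $y$.
\end{proof}

\begin{theo}\label{th:fixed}
For $\lambda \in (0,1)$ and $\theta \geq 0$, problem \eqref{eq:bvp} has exactly one solution $v$. It is bounded by a geometrically decaying sequence that does not depend on $\theta$. Further, $v_k \geq v_{k+1}$ for all $k$, with strict inequality if $\theta>0$ and $k \geq 2$. Hence (\ref{eq:ode0}--\ref{eq:ode2}) has exactly one fixed point $\pi(r)$ for each $r \geq 0$.
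\end{theo}
\begin{proof}
If $v$ and $\tilde v$ are solutions, Lemma \ref{lem:max} applies to $v-\tilde v$ and to $\tilde v-v$, so they coincide.

For existence, let $h = \int_0^\infty e^{st}\alpha e^{St}dt \geq \beta$ with $s>0$ small, so that $hS = -\alpha - sh$. Define $z \in (0,1)$ by
\[ 1/z = h\mu = E[e^{sX}] = 1+s+O(s^2). \]
As $\lambda<1$, we can fix $s$ such that $\lambda(1/z-1) \leq s$. Then $w_k = z^{k-1}h$ satisfies
\[ (Lw)_k = \big(\lambda(1/z-1) + \theta(z-1) - s\big)w_k \leq 0. \]
Let $U = ((\lambda+\theta)I-S)^{-1} = \int_0^\infty e^{-(\lambda+\theta)t}e^{St}dt \geq 0$. Define $\Phi(x)_1 = \beta$ and, for $k \geq 2$,
\begin{align}\label{eq:Phi}
\Phi(x)_k &= (\lambda x_{k-1} + \theta x_{k+1} + x_{k+1}\mu\alpha)U \\
&= x_k + (Lx)_kU. \nonumber
\end{align}
The map $\Phi$ preserves order, $\Phi(0) \geq 0$ and $\Phi(w) \leq w$. Its iterates starting from $0$ therefore increase to a sequence $v \leq w$ with $\Phi(v) = v$, and this sequence solves \eqref{eq:bvp}.

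Lemma \ref{lem:max} applied to $\beta - v_k$ gives $v_2 \leq v_1$. It can then be applied to $y_k = v_k - v_{k+1}$, which gives $y \geq 0$. If $\theta>0$ and $y_{k,j} = 0$ for some $k \geq 2$, then \eqref{eq:spread} yields $y_{\ell,j} = 0$ for all $\ell \geq 1$, contrary to $\sum_\ell y_{\ell,j} = \beta_j>0$. The last claim follows from Proposition \ref{prop:reduce}, with $\pi_0 = 1-\lambda$ and $\pi_\ell = \lambda y_\ell$.
\end{proof}

\paragraph*{Remark} The fixed point equations are the balance equations of an M/PH/1 queue that loses a waiting job at rate $\theta$ and whose arrival rate is raised to $\lambda + r\pi_{2+}(r)\1$ when it is idle. As $\pi_0(r)=1-\lambda$, our $\pi(r)$ is the vector of the same name in \cite{vanhoudt}.

\begin{prop}\label{prop:mono}
For $k \geq 2$, every entry of $v_k$ is nondecreasing in $\lambda$ (for fixed $\theta$) and strictly decreasing in $\theta$ (for fixed $\lambda$).
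\end{prop}
\begin{proof}
Let $L'$ and $v'$ belong to parameters $\lambda' \geq \lambda$ and $\theta' \leq \theta$, and put $x = v'-v$. Then $L'x = (L-L')v$, that is,
\begin{align*}
(L'x)_k &= -(\lambda'-\lambda)(v_{k-1}-v_k) \\
&\quad - (\theta-\theta')(v_k-v_{k+1}) \leq 0.
\end{align*}
Lemma \ref{lem:max} gives $x \geq 0$. If $\theta'<\theta$, then $(L'x)_k<0$ by Theorem \ref{th:fixed}, and \eqref{eq:spread} shows that $x_k>0$.
\end{proof}

\section{Stealing versus Sharing}\label{sec:versus}

The comparison involves only the three numbers
\[ p = v_2\1, \qquad q = v_2\mu, \qquad T = \sum_{k \geq 1} v_k\1 . \]
The fraction of servers with waiting jobs is $\pi_{2+}(r)\1 = \lambda p$. The mean queue length is $\lambda T$, so $T$ is the mean response time (Little's law). It is finite by Theorem \ref{th:fixed}. Taking $x=v$ in \eqref{eq:flux} gives the identity announced in the introduction:
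\begin{align}\label{eq:balance}
q + \theta p = \lambda.
\end{align}
It rules out both $v_2 = 0$ and $v_2 = \beta$, so $0<p<1$.

\begin{prop}\label{prop:rates}
Fix $\lambda$. As $\theta$ runs from $0$ to $\infty$, $T$ decreases strictly to $1$, while $\theta p$ increases strictly and continuously from $0$ to $\lambda$.
\end{prop}
\begin{proof}
By Proposition \ref{prop:mono}, $p$, $q$ and $T$ are strictly decreasing. Hence $\theta p = \lambda - q$ is strictly increasing. It is continuous because for $\theta<\theta'$
\[ 0 < \theta' p(\theta') - \theta p(\theta) \leq (\theta'-\theta)p(\theta) \leq \theta'-\theta. \]
For $k \geq 2$ we have $v_k\1 \leq p \leq \lambda/\theta$. As $\theta \to \infty$, this gives $q \to 0$ and, by the geometric bound of Theorem \ref{th:fixed}, $T \to 1$.
\end{proof}

Now fix $\ro>0$. Under stealing a fraction $1-\lambda$ of the servers is probing, so it uses $r_{steal} = \ro/(1-\lambda)$, which means $\theta = \ro$. The overall probe rate of sharing is
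\[ c(r) = r\pi_{2+}(r)\1 = \frac{\lambda}{1-\lambda}\,\theta p, \]
which increases strictly and continuously from $0$ to $\lambda^2/(1-\lambda)$. If $\ro$ is below this limit, sharing uses the unique $r_{share}$ with $c(r_{share}) = \ro$. Otherwise $c(r)<\ro$ for every $r$, so that sharing may probe arbitrarily fast, as in \cite{vanhoudt}. We then put $r_{share} = \infty$, with mean response time $1$. We call a strategy {\it best} if its mean response time is strictly below that of the other.

\begin{theo}\label{th:test}
Let the job sizes be phase-type with mean $1$, and let $\lambda \in (0,1)$ and $\ro>0$. Sharing is best if and only if
\begin{align}\label{eq:test}
\pi_{2+}(\ro/(1-\lambda))\1 < 1-\lambda,
\end{align}
and stealing is best if and only if the opposite strict inequality holds.
\end{theo}
\begin{proof}
As $T$ is strictly decreasing, sharing is best if and only if $r_{steal}<r_{share}$. As $c$ is strictly increasing, this is equivalent to $c(r_{steal})<\ro = (1-\lambda)r_{steal}$. Dividing by $r_{steal}$ gives \eqref{eq:test}. For stealing, reverse each inequality.
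\end{proof}

\begin{theo}\label{th:thresholds}
Let the job sizes be phase-type with mean $1$.
\begin{enumerate}
\item For each $\lambda \in (0,1)$ there is an $\ro^* \in [0,\lambda^2/(1-\lambda))$ such that, for $\ro>0$, sharing is best if and only if $\ro>\ro^*$.
\item For each $\ro>0$ there is a $\lambda^* \in (1/2,1)$ such that sharing is best if and only if $\lambda<\lambda^*$, and stealing is best if and only if $\lambda>\lambda^*$.
\end{enumerate}
\end{theo}
\begin{proof}
With $p$ evaluated at $\theta = \ro$, the test \eqref{eq:test} reads
\begin{align}\label{eq:test2}
\lambda(1+p)<1.
\end{align}

1) By Propositions \ref{prop:mono} and \ref{prop:rates}, $p$ is decreasing and continuous in $\theta>0$. At $\theta = \lambda^2/(1-\lambda)$ we have $\lambda p<\lambda^2/\theta = 1-\lambda$. The $\theta>0$ that satisfy \eqref{eq:test2} thus form an open half-line containing this point.

2) Both terms on the left of \eqref{eq:balance} are nondecreasing in $\lambda$ and they add up to $\lambda$, so both are $1$-Lipschitz in $\lambda$. Hence $\lambda(1+p)$ is continuous and strictly increasing in $\lambda$. It is below $1$ at $\lambda = 1/2$ because $p<1$. It exceeds $1$ for $\lambda$ close to $1$ because $p$ is positive and nondecreasing. Let $\lambda^*$ be the point where it equals $1$.
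\end{proof}

\section{Bounds}\label{sec:bounds}

The proof of the main results is complete. We now use uniqueness and \eqref{eq:balance} to locate $\lambda^*$. For this we verify a formula for $v$ that is suggested by Loynes' construction of a stationary queue \cite{loynes}.

Let $Z(t)$ be a random walk that starts at $0$ and makes unit steps up at rate $\lambda$ and down at rate $\theta$. Let $X_1,X_2,\ldots$ be copies of $X$, independent of each other and of $Z$. For $a \geq 0$, let $C_a(t)$ count the points $a$, $a+X_1$, $a+X_1+X_2,\ldots$ in $[0,t]$. Put $F_1(a) = 1$ and, for $k \geq 2$,
\[ F_k(a) = P\Big[\sup_{t \geq 0}\big(Z(t)-C_a(t)\big) \geq k-1\Big]. \]
Each $F_k$ is nondecreasing, since increasing $a$ delays all points. Let $X_e$ be a random variable with density $P[X>a]$ on $[0,\infty)$.

\begin{prop}\label{prop:walk}
We have $p = E[F_2(X_e)]$ and $q = E[F_2(X)]$.
\end{prop}
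\begin{proof}
The densities of $X_e$ and $X$ are $\alpha e^{Sa}\1$ and $\alpha e^{Sa}\mu$. It therefore suffices to show that $x_k = \int_0^\infty F_k(a)\alpha e^{Sa}da$ solves \eqref{eq:bvp}. Clearly $x_1 = \beta$. The supremum is almost surely finite, as $(Z(t)-C_a(t))/t \to \lambda-\theta-1<0$, so $x_k \to 0$ by dominated convergence.

Let $k \geq 2$ and $\kappa = \lambda+\theta$. Removing the point at $0$ from $C_0$ shows that $F_k(0) = E[F_{k+1}(X)] = x_{k+1}\mu$. Conditioning on the first step of $Z$ in $[0,a]$, if there is one, gives
\begin{align*}
F_k(a) &= e^{-\kappa a}x_{k+1}\mu \\
&\quad + \int_0^a e^{-\kappa t}(\lambda F_{k-1}+\theta F_{k+1})(a-t)\,dt.
\end{align*}
Multiplying by $\alpha e^{Sa}$ and integrating over $a$ yields $x_k = \Phi(x)_k$, with $\Phi$ as in \eqref{eq:Phi}. Hence $Lx = 0$.
\end{proof}

\subsection{General bounds}

The first half of the next result is \cite[Corollary 2]{vanhoudt}.

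\begin{corol}[Tight Work Sharing Bound]
Let $\ro>0$ and
\[ b = \frac{\max\big(1,\sqrt{\ro(\ro+4)}-\ro\big)}{2}. \]
If $\lambda<b$, sharing is best for all phase-type job sizes with mean $1$. If $b<\lambda<1$, stealing is best for some two-phase hyperexponential job sizes with mean $1$.
\end{corol}
\begin{proof}
Take $\theta = \ro$ and $m = \min(1,\lambda/\theta)$. The function $\lambda(1+m)$ is strictly increasing in $\lambda$ and equals $1$ at $\lambda = b$. As $p \leq m$, the first claim follows from \eqref{eq:test2}. For the second it suffices to make $p$ arbitrarily close to $m$.

The walk $Z$ ever reaches $1$ with probability $m$, and $F_2(a)$ is at least the probability that it does so before time $a$. So $\lim_{a \to \infty}F_2(a) \geq m$. Let $X$ be exponential with mean $(1-\epsilon)/\epsilon$ with probability $\epsilon$, and exponential with mean $\epsilon/(1-\epsilon)$ otherwise. Then $X_e$ is a mixture of the same two distributions with the weights exchanged. As $\epsilon \to 0$, it tends to infinity in probability, and $p = E[F_2(X_e)] \to m$.
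\end{proof}

In particular, if $0<\ro \leq 1/2$, then for every load in $(1/2,1)$ there are job sizes for which stealing is best.

\subsection{Monotone hazard rate bounds}

The following result settles \cite[Conjecture 2]{vanhoudt}.\footnote{The wording of that conjecture lists sharing and stealing in the opposite order. We prove the direction that agrees with its small probe rate case, \cite[Proposition 9]{vanhoudt}.}

\begin{corol}[IHR/DHR Bounds]
Let $\ro>0$ and let the job sizes be phase-type with mean $1$. If their hazard rate is increasing, then $\lambda^* \geq \lambda_{exp}$. If it is decreasing, then $\lambda^* \leq \lambda_{exp}$.
\end{corol}
\begin{proof}
An increasing hazard rate gives $P[X>a+t] \leq P[X>a]P[X>t]$. Integrating over $t$ yields the well-known inequality $P[X_e>a] \leq P[X>a]$. As $F_2$ is nondecreasing, Proposition \ref{prop:walk} gives $p \leq q$, and then \eqref{eq:balance} gives $p \leq \lambda/(1+\theta)$. For $\theta = \ro$, the load $\lambda_{exp}$ in \eqref{eq:exp} solves $\lambda(1+\lambda/(1+\theta)) = 1$. So $\lambda(1+p) \leq 1$ at $\lambda=\lambda_{exp}$, which means $\lambda_{exp} \leq \lambda^*$. For a decreasing hazard rate all inequalities are reversed.
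\end{proof}

\section{Conclusions and future work}\label{sec:concl}

With phase-type job sizes, the tails of the mean field fixed point solve a linear recurrence that obeys a maximum principle. Together with the identity $q+\theta p = \lambda$, this yields the test of \cite{vanhoudt} for choosing between stealing and sharing, as well as the critical load and the critical probe rate. The matrix analytic formulas of \cite{vanhoudt} are not needed for these results, though they remain an efficient way to evaluate the test numerically.

It would be interesting to know whether the argument carries over to strategies whose probe rate depends on the queue length. We have not addressed the general work stealing bound of \cite[Conjecture 1]{vanhoudt}, nor the convergence of the finite systems to the fixed point.

\end{document}
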